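# The Price of Hierarchy in Dynamic Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic vector quantization (DVQ) selects one of $N$ discrete bottlenecks for each input. In its flat form, every bottleneck quantizes the input. In its hierarchical form, every bottleneck quantizes the output of the previous one. We ask how much more squared error the hierarchical form can incur when its codebooks are chosen optimally. The worst-case factor is exactly $(2^N-1)^2$, and any fixed number of extra bits per code leaves it unchanged. Replacing nearest-neighbor search by arbitrary encoders lowers the factor only to $\Theta(2^N)$, and an ideal router does not avoid this loss. Multiplying capacity by $O(N)$ makes the factor linear, and its limit as the multiplier grows is exactly $N$. By contrast, the corresponding factor for hierarchical $K$-means is bounded independently of depth.

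## 1 Introduction

A common way to discretize a learned representation is to cut it into $G$ segments and replace each segment by the nearest of $L$ shared codewords (van den Oord et al., 2017; Liu et al., 2021). Liu et al. (2022) made this bottleneck adaptive. Their method, DVQ, keeps a pool of quantizers with parameters $(G_t,L_t)$, routes each input to one of them, and charges a capacity penalty proportional to $G_t\ln L_t$.

They give two architectures for the pool. The flat architecture applies each quantizer directly to the input. The hierarchical architecture chains the quantizers in order of decreasing $G_t$, so that several codewords from one level form a single segment at the next. Their bound on the generalization gap has the same form for both, and the hierarchical version performed best on average in their visual reasoning experiments.

This leaves open what the hierarchy gives up in expressivity. One might expect it to give up little. In hierarchical $K$-means, a single nested family of clusterings is within a constant factor of optimal at every level, however many levels there are (Plaxton, 2006; Lin et al., 2010). That guarantee uses the fact that all levels see the same points. In DVQ, an early level sees only a piece of the segment that a later level must encode. We show that this difference makes the loss exponential in depth.

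Our contributions are:

- We determine the worst-case loss of hierarchical DVQ exactly. The lower bound holds for every choice of codebooks, and hence for every training method.
- We determine the loss up to a constant factor when arbitrary maps are allowed between levels. This lower bound also applies to the capacity-penalized objective under any router.
- We construct larger codebooks for which the loss is linear in depth, and prove that no constant multiple of capacity gives less than linear loss.

## 2 Method

### 2.1 Flat and hierarchical bottlenecks

A *source* is a random vector $h\in\mathbb R^m$ with $\mathbb E\|h\|^2<\infty$. A *pool* consists of $N\ge2$ pairs $(G_t,L_t)$, where $G_1>\dots>G_N$, $G_1$ divides $m$, and $G_{t+1}$ divides $G_t$. The level-$t$ *segments* of a vector are its $G_t$ consecutive blocks of length $m/G_t$. The level-$(t-1)$ segments inside a level-$t$ segment are its *children*.

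For a finite codebook $C\subset\mathbb R^{m/G_t}$, let $q_C$ replace each level-$t$ segment by its nearest codeword, with ties broken by a fixed ordering of $C$. A flat bottleneck with codebooks of sizes $|C_t|\le L_t$ has distortions
$$D_t=\mathbb E\|h-q_{C_t}(h)\|^2 .$$
A *hierarchy* has its own codebooks $S_t$. Its outputs and distortions are
$$z_0=h,\qquad z_t=q_{S_t}(z_{t-1}),\qquad E_t=\mathbb E\|h-z_t\|^2 .$$

### 2.2 Table hierarchies

To separate the effect of the hierarchy from that of nearest-neighbor search, we also consider *table hierarchies*. Here an arbitrary measurable map assigns an index to each level-1 segment. At each later level, an arbitrary map assigns an index to a segment from the indices of its children. An arbitrary decoder turns each level-$t$ index into a segment of $z_t$.

As with DVQ codebooks, the maps and decoders may differ between levels but are shared by all segments of a level. Every hierarchy is a table hierarchy.

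### 2.3 The price of hierarchy

The router may select any level, so every level should be accurate. For an integer $k\ge1$, let $\rho_N(k)$ be the infimum of the numbers $\rho$ with the following property: for every source, every pool of depth $N$ and all flat codebooks, some hierarchy with $|S_t|\le L_t^k$ satisfies
$$\max_t E_t\le\rho\,\max_t D_t .$$
Thus $k$ multiplies the capacity $G_t\ln L_t$, and $k=1$ compares the architectures at equal capacity. Define $\rho^{\rm tab}_N(k)$ in the same way, using table hierarchies with $L_t^k$ indices at level $t$.

## 3 Theoretical analysis

We begin with the DVQ architecture at equal capacity.

**Theorem 1.** *We have $\rho_N(1)=(2^N-1)^2$. More precisely:*

*(a) The choice $S_t=C_t$ gives $\sqrt{E_t}\le\sum_{s\le t}2^{t-s}\sqrt{D_s}$ for all $t$.*

*(b) For every $\lambda\ge1$ and $\varepsilon>0$, there are $L$, $p>0$, a finitely supported source, and flat codebooks for the pool $G_t=2^{N-t}$, $L_t=L$, such that $\max_tD_t\le p$ and every hierarchy with $|S_t|\le\lambda L$ satisfies*
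$$\max_tE_t\ge\big((2^N-1)^2-\varepsilon\big)p .$$

*Proof.* See Appendix A.2.

For three levels with $G=4,2,1$, the factor counts in the multi-agent experiments of Liu et al. (2022), the worst case over dimensions and codebook sizes is already 49.

The mechanism is repeated rounding. Consider the scalar codebooks
$$\{-1,\ 0.99,\ 2.97,\ 6.93\},\qquad\{-1,\ 2.97,\ 6.93\},\qquad\{-1,\ 6.93\}.$$
Each quantizes $0$ with error at most $1$, but their composition sends $0\mapsto0.99\mapsto2.97\mapsto6.93$. This only shows that particular codebooks are bad. The proof builds a source that forces every accurate hierarchy to contain such codewords. It then repeats the pattern in so many directions that spare codewords can repair only a small fraction of them.

Since the example exploits the nearest-neighbor rule, one might hope that a learned map between levels, or a good router, removes the exponential loss. The next theorem shows that the two together do not.

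**Theorem 2.** *We have $2^N-1\le\rho_N^{\rm tab}(1)\le6\cdot2^N$. More precisely:*

*(a) Some table hierarchy with $L_t$ indices at level $t$ has $\sqrt{E_t}\le\sum_{s\le t}2^{(t-s)/2}\sqrt{D_s}$ for all $t$.*

*(b) For every $\varepsilon>0$, there are a pool, a finitely supported source, flat codebooks and $p,\beta>0$ with $\max_tD_t\le p$ and $\beta G_N\ln L_N\le\varepsilon p$, such that for every table hierarchy with $L_t$ indices at level $t$, both*
$$E_N\qquad\text{and}\qquad\mathbb E\min_t\big(\|h-z_t\|^2+\beta G_t\ln L_t\big)$$
*are at least $(2^N-1-\varepsilon)p$.*

*Proof.* See Appendix A.3.

The second quantity in (b) is reconstruction error plus the DVQ capacity penalty, under a router that picks the best level for each input. The flat architecture achieves at most $(1+\varepsilon)p$ by always picking level $N$.

The encoder in (a) is simple. It regresses the original segment on the indices of its children and quantizes the prediction. This one change reduces the worst-case price from order $4^N$ to order $2^N$, which is optimal among all encoders.

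Finally, we allow more capacity.

**Theorem 3.** *For every integer $k\ge1$ and every $\tau\in(0,1)$,*
$$N\le\rho_N^{\rm tab}(k)\le\rho_N(k)\le\frac{N}{1-\tau}\Big(1+\frac{8}{\tau k}\Big)^N .$$
*In particular, $\rho_N(16N)<6N$, and both prices tend to $N$ as $k\to\infty$.*

*Proof.* See Appendix A.4.

The upper bound keeps the DVQ architecture unchanged. Its codewords are weighted averages of at most $k$ flat codewords. With suitable weights, nearest-neighbor search behaves on average almost like projection onto a convex set, so squared errors nearly add across levels. For the pool $G_t=2^{N-t}$, multiplying capacity by $O(\log G_1)$ therefore reduces the price from $(2G_1-1)^2$ to $O(\log G_1)$.

## 4 Related Work

**Hierarchical quantization.** Cascades that combine indices into longer blocks go back to the table-lookup quantizers of Chang, May and Gray (1985). Mehrotra, Chaddha and Gray (1996) combined them with an adaptive block size. We know of no earlier sharp worst-case comparison of these cascades with flat quantizers. Reyhanian and Wiskott (2026) compare single-level and two-level autoencoders experimentally at matched capacity. Fang et al. (2026) compare vector, product and scalar quantization at equal rate.

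**Hierarchical clustering.** We take the term *price of hierarchy* from Arutyunova and Röglin (2022). They proved that it is $4$ for the discrete radius objective and $3+2\sqrt2$ for radius and diameter, also using instances whose levels grow very rapidly. For $K$-means it is at most $32$ (Großwendt, 2020). The triangle-inequality argument in Theorem 1(a) is familiar from divide-and-conquer clustering (Guha et al., 2003), and double rounding is folklore. The new part of Theorem 1 is that no redesign of the codebooks improves on this argument.

**Coding and aggregation on trees.** Theorem 2(b) uses iterated parity checks, a product code in the sense of Elias (1954). The cost of hard decisions at an inner decoder is classical (Forney, 1966). Kanoria and Montanari (2011) bound the accuracy of binary hypothesis tests on trees with finite messages. Our lower bound concerns reconstruction and covers all tables of the given sizes.

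**Greedy and low-rank approximation.** Lemma 1 below applies the iteration of Frank and Wolfe (1956) and Jones (1992) to an entire codebook. The resulting addition of squared errors parallels the quasi-optimality bounds for hierarchical tensor decompositions (Grasedyck, 2010; Oseledets, 2011).

## 5 Conclusion

Flat and hierarchical DVQ pay the same capacity penalty, but their best distortions can differ exponentially in depth. The price is $(2^N-1)^2$ with nearest-neighbor search, $\Theta(2^N)$ with arbitrary encoders, and $N$ in the limit of a large capacity multiplier.

These are worst-case statements about reconstructing a fixed source. They do not predict task performance when the representation is trained jointly with the bottleneck. Two questions also remain open. Theorem 2(b) uses exact codebook sizes and rapidly growing ratios $G_{t-1}/G_t$, and we do not know whether either is necessary. For fixed $k\ge2$, our bounds leave the growth of $\rho_N(k)$ between linear and exponential.

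## A Theoretical Analysis

### A.1 Notation for the upper bounds

Suppose the levels before $t$ have been built, and set $E_0=0$. Choose one of the $G_t$ segment positions uniformly, independently of $h$. Let $X,U,Y$ be the segments of $h$, $z_{t-1}$ and $q_{C_t}(h)$ at this position. In the Hilbert norm $\|V\|_*^2=G_t\,\mathbb E\|V\|^2$, write
$$\alpha=\|X-U\|_*=\sqrt{E_{t-1}},\qquad\delta=\|X-Y\|_*=\sqrt{D_t}.$$
If $Z$ is the corresponding segment of $z_t$, then $E_t=\|X-Z\|_*^2$.

### A.2 Proof of Theorem 1

**Upper bound.** If $Z$ is the point of $C_t$ nearest to $U$, then $\|Z-U\|_*\le\|Y-U\|_*\le\alpha+\delta$. Hence $\sqrt{E_t}\le2\alpha+\delta$, and (a) follows by induction.

**Parameters for the lower bound.** Fix $\gamma\in(0,1/2)$ and put
$$a_t=(1-\gamma)(2^t-1),\qquad r_t=a_t-a_{t-1}=(1-\gamma)2^{t-1},\qquad A_t=\{-1,a_t,\dots,a_N\}.$$
Then $a_{t-1}-r_t=-1+\gamma$, and distinct points of $A_t$ are at least $2r_t$ apart.

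Set $\eta_N=\gamma/2$. For $t=N,\dots,1$, choose $\eta_{t-1}>0$ so small that $\xi_t=5\eta_{t-1}$ satisfies
$$\xi_t^2+4r_t\xi_t\le\eta_t^2 .$$
The $\eta_t$ increase with $t$, and $2\xi_t\le\gamma<r_t$. Let $K_t=1+(r_t+\xi_t)^2/\xi_t^2$. Choose an integer $n$, and then $p\in(0,1)$, such that
$$\frac{2\lambda(N+1)}{n}\sum_{t=1}^NK_t(N+1)^{K_t}\le\gamma,\qquad\frac{4^Np\,(N+1)^n}{1-p}\le\eta_0^2. \tag{1}$$

**The source.** Let $M=2^{N+1}$. For $c\in A_1^n$ and $2\le t\le N$, the *label* $\ell_t(c)\in\{0,M\}^n$ equals $M$ exactly at the coordinates where $c_j=a_{t-1}$. Define
$$x_1(c)=c,\qquad x_t(c)=\big(x_{t-1}(c),\underbrace{\ell_t(c),\dots,\ell_t(c)}_{2^{t-2}\text{ copies}}\big)\in\mathbb R^{2^{t-1}n}.$$
Call the vectors $x_N(c)$ *clean*. A *pair* is a choice of $(c,i)$ with $c_i=-1$, so there are $n(N+1)^{n-1}$ pairs. With probability $1-p$, let $h$ be a uniform clean vector. With probability $p$, let $h=x_N(c)+\mathbf e_i$ for a uniform pair, where $\mathbf e_i$ is the $i$th coordinate vector.

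Let $C_t$ consist of all level-$t$ segments of clean vectors. The first segment of $x_N(c)$ is $x_t(c)$, and every other segment repeats a single label. Thus
$$|C_t|\le(N+1)^n+2^n\le L:=2(N+1)^n,\qquad D_t\le p .$$

Consider any hierarchy with $|S_t|\le\lambda L$. We may assume $\max_tE_t\le4^Np$, since otherwise (b) holds. By (1),
$$\|z_t-h\|\le\eta_0\quad\text{for every clean input }h\text{ and every }t. \tag{2}$$

**One level of rounding.** For a pair $(c,i)$ and a level $t$, put
$$u=x_t(c)+(1+a_{t-1})\mathbf e_i,\qquad v=x_t(c)+(1+a_t)\mathbf e_i .$$
Let $w\in S_t$ be the first segment of $z_t$ on the input $x_N(c)+\mathbf e_i$. Say that the pair is *on track* at level $t$ if $\|w-v\|\le\eta_t$. All pairs are on track at level $0$ by convention.

Suppose the pair is on track at level $t-1$. Then the first level-$t$ segment of $z_{t-1}$ is within $2\eta_{t-1}$ of $u$. For $t=1$ it equals $u$. For $t\ge2$, its left child has error at most $\eta_{t-1}$ by assumption. Its right child is computed from the same coordinates as on the clean input $x_N(c)$, so it has error at most $\eta_0$ by (2).

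Replacing $c_i$ by $a_t$ does not change $\ell_2,\dots,\ell_t$. Hence $v$ is the first segment of a clean vector, and by (2), $S_t$ contains a point within $\eta_0$ of $v$. Since $\|u-v\|=r_t$, the nearest-neighbor rule gives
$$\|w-u\|\le r_t+\eta_0+4\eta_{t-1}\le r_t+\xi_t. \tag{3}$$

If $w_i\ge a_t-\xi_t$, then $w_i-u_i\ge r_t-\xi_t$. By (3), $|w_i-a_t|\le\xi_t$, and the other coordinates of $w-u$ have squared norm at most $4r_t\xi_t$. As $u$ and $v$ agree outside coordinate $i$, the pair is on track at level $t$.

Otherwise (3) gives $-1+\gamma-\xi_t\le w_i<a_t-\xi_t$, so
$$\operatorname{dist}(w_i,A_t)\ge\xi_t. \tag{4}$$

**Counting the pairs that leave the track.** Fix $w\in S_t$. We claim that at most $K_t(N+1)^{K_t}$ pairs satisfy (3) and (4).

Since $r_t+\xi_t<M/2$, condition (3) determines $\ell_2(c),\dots,\ell_t(c)$ from $w$. It therefore determines the set $J=\{j:c_j\in A_t\}$ and all entries of $c$ outside $J$. Let
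$$I=\{j\in J:\operatorname{dist}(w_j,A_t)\ge\xi_t\}.$$
By (4), $i\in I$. Every $j\in I\setminus\{i\}$ contributes at least $\xi_t^2$ to $\|w-u\|^2$, so $|I|\le K_t$.

For $j\in J\setminus I$, the point of $A_t$ nearest to $w_j$ is within $r_t+2\xi_t<2r_t$ of $c_j$, and so equals $c_j$. Only $i\in I$ and the entries of $c$ on $I$ remain free, which proves the claim.

Summing over all codewords and levels and using (1), at least a fraction $1-\gamma$ of the pairs are on track at level $N$. At that level $v-h=a_N\mathbf e_i$. Therefore
$$E_N\ge p(1-\gamma)(a_N-\gamma)^2 .$$
The coefficient of $p$ tends to $(2^N-1)^2$ as $\gamma\to0$, which proves (b). ∎

### A.3 Proof of Theorem 2

**Upper bound.** Use the flat quantizer at level 1. For $t\ge2$, let $T$ be the tuple of indices of the children of the random segment, and let $W=\mathbb E[X\mid T]$. The table maps $T$ to the codeword $Z\in C_t$ nearest to $W$.

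Both $U$ and $Z$ are functions of $T$. Hence $\|X-W\|_*\le\alpha$, and $\|W-Z\|_*\le\|W-Y\|_*\le\alpha+\delta$. By orthogonality,
$$E_t=\|X-W\|_*^2+\|W-Z\|_*^2\le\alpha^2+(\alpha+\delta)^2\le(\sqrt2\,\alpha+\delta)^2 .$$
This proves (a). Summing the geometric series gives $\rho_N^{\rm tab}(1)\le2^N/(\sqrt2-1)^2<6\cdot2^N$.

**The source for the lower bound.** Fix $\gamma\in(0,1/2)$. Starting from $P_0=\{0,1\}$, choose integers $b_t\ge N|P_{t-1}|/\gamma$ and define
$$P_t=\{(c^1,\dots,c^{b_t})\in P_{t-1}^{\,b_t}:c^1\oplus\dots\oplus c^{b_t}=0\}.$$
This is a binary linear code of length $n_t=b_1\cdots b_t$ and size $|P_{t-1}|^{b_t-1}$. A nonzero word has at least two nonzero blocks, so by induction the minimum Hamming distance is at least $2^t$.

Choose $p\in(0,1)$ with $2^Np|P_N|/(1-p)\le\gamma^2$, and an integer $R\ge2^N/(\varepsilon p)$. Draw $c$ uniformly from $P_N$. Let $x=c$ with probability $1-p$, and otherwise obtain $x$ by flipping a uniformly chosen bit of $c$. Set
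$$h=\iota(x):=R^{-1/2}(x,\dots,x)\qquad(R\text{ copies}).$$
The map $\iota$ is an isometry.

Take $L_t=|P_t|$, $G_N=1$, and $G_t=Rn_N/n_t$ for $t<N$. The flat codebooks $R^{-1/2}P_t$ for $t<N$, and $\iota(P_N)$ for $t=N$, give $D_t\le p$.

Let $\beta=2^N/(R\ln L_N)$, so that $\beta G_N\ln L_N\le\varepsilon p$. For $t<N$ we have $L_N\le L_t^{n_N/n_t}$, and hence $\beta G_t\ln L_t\ge2^N$. Both quantities in (b) are therefore at least
$$\Phi=\mathbb E\min\{\|h-z_N\|^2,\,2^N\}.$$
We may assume $\Phi\le2^Np$. By the choice of $p$, every input $\iota(c)$ with $c\in P_N$ is then reconstructed at level $N$ to within $\gamma$.

**Every index is used by a codeword.** The index of a level-$t$ segment is a function $F_t:\{0,1\}^{n_t}\to[L_t]$ of the corresponding block of $x$. With $F_0$ the identity, $F_t(x^1,\dots,x^{b_t})$ depends only on the tuple $(F_{t-1}(x^j))_j$. This includes $t=N$, because the $R$ copies produce identical indices.

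Distinct points of $\iota(P_N)$ are more than $2\gamma$ apart, so $F_N$ is injective on $P_N$. If $F_{t-1}(a)=F_{t-1}(a')$ for distinct $a,a'\in P_{t-1}$, then $F_t$ takes the same value on the words $(a,a,0,\dots,0)$ and $(a',a',0,\dots,0)$ of $P_t$. By downward induction, every $F_t$ is injective on $P_t$.

Since $L_t=|P_t|$, we can rename the indices so that $F_t$ takes values in $P_t$ and fixes every word of $P_t$. Write $f_t:P_{t-1}^{\,b_t}\to P_t$ for the resulting table.

**The flipped bit is rarely corrected.** Let $\pi_t$ be the probability that $F_t$ recovers a uniform word $c\in P_t$ after one uniform bit is flipped. Then $\pi_0=0$.

For $t\ge1$, let $u\in P_{t-1}^{\,b_t}$ be the tuple of child outputs. It agrees with $c$ except possibly in the block containing the flip. That block is uniform on $[b_t]$ and independent of $c$. Each block of $c$ is uniform on $P_{t-1}$, so $\Pr(u=c)=\pi_{t-1}$.

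For fixed $u_0\ne c_0$, the event $\{u=u_0,\ c=c_0\}$ determines the block containing the flip. Its probability is thus at most $1/(b_t|P_t|)$. Summing over $u_0$ with $c_0=f_t(u_0)$ gives
$$\pi_t\le\pi_{t-1}+\frac{|P_{t-1}|^{b_t}}{b_t|P_t|}=\pi_{t-1}+\frac{|P_{t-1}|}{b_t}\le\pi_{t-1}+\frac\gamma N .$$

So, given a flip, $c'=F_N(x)$ differs from $c$ with probability at least $1-\gamma$. In that case $c'$ differs from $x$ in at least $2^N-1$ bits, while $z_N$ is within $\gamma$ of $\iota(c')$. Consequently
$$\Phi\ge p(1-\gamma)\big(\sqrt{2^N-1}-\gamma\big)^2 .$$
Taking $\gamma$ small proves (b). ∎

### A.4 Proof of Theorem 3

The upper bound rests on an approximate Pythagorean inequality for nearest-neighbor search. We use the notation of Appendix A.1.

**Lemma 1.** *Let $\theta=4/(\tau k)$. There is a codebook $S$ with $|S|\le L_t^k$ whose nearest point $Z$ to $U$ satisfies*
$$\|Z-Y\|_*^2+(1-\tau)\|U-Z\|_*^2\le(1+\theta)\|U-Y\|_*^2. \tag{5}$$

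*Proof.* If $\|U-Y\|_*=0$, take $S=C_t$. Otherwise rescale so that $\|U-Y\|_*=1$.

We construct codebooks $B_j$ with $|B_j|\le L_t^j$, starting from $B_1=C_t$. Let $Z_j$ be the point of $B_j$ nearest to $U$, and put
$$\Delta_j=\|U-Z_j\|_*^2,\qquad\psi_j=\frac{\tau\Delta_j+\theta}{1+\theta}\ge\frac{\theta}{1+\theta}.$$
Since $\Delta_1\le1$, we have $\psi_1\le1$.

Suppose that $\psi_j\le1$ and that $B_j$ violates (5). Set $\eta=\psi_j/2$ and
$$B_{j+1}=\{(1-\eta)z+\eta y:z\in B_j,\ y\in C_t\}.$$
The point $(1-\eta)Z_j+\eta Y$ always lies in $B_{j+1}$. Using the failure of (5) in the second line,
$$\begin{aligned}
\Delta_{j+1}&\le(1-\eta)\Delta_j+\eta-\eta(1-\eta)\|Z_j-Y\|_*^2\\
&\le(1-\eta)\Delta_j+\eta-\eta(1-\eta)\big(1+\theta-(1-\tau)\Delta_j\big)\\
&\le\Delta_j-\eta(\tau\Delta_j+\theta)+\eta^2(1+\theta)\\
&=\Delta_j-(1+\theta)\psi_j^2/4 .
\end{aligned}$$
Hence $\psi_{j+1}\le\psi_j-\tau\psi_j^2/4\le1$, and so $1/\psi_{j+1}>1/\psi_j+\tau/4$.

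If $B_1,\dots,B_k$ all violated (5), we would obtain $1/\psi_{k+1}>1+k\tau/4=1+1/\theta$. This contradicts $\psi_{k+1}\ge\theta/(1+\theta)$. ∎

**Upper bound.** Take $S_t$ from Lemma 1 and write $r=\|U-Z\|_*$. Expanding $\|Z-X\|_*^2$ and $\|U-X\|_*^2$ around $Y$ gives
$$\begin{aligned}
E_t&=\alpha^2+\|Z-Y\|_*^2-\|U-Y\|_*^2+2\langle Z-U,Y-X\rangle_*\\
&\le\alpha^2+\theta(\alpha+\delta)^2-(1-\tau)r^2+2r\delta\\
&\le\alpha^2+2\theta(\alpha^2+\delta^2)+\frac{\delta^2}{1-\tau}\\
&\le(1+2\theta)\Big(E_{t-1}+\frac{D_t}{1-\tau}\Big).
\end{aligned}$$
By induction,
$$E_t\le\frac1{1-\tau}\Big(1+\frac8{\tau k}\Big)^t\sum_{s\le t}D_s .$$

**Lower bound.** Fix $k$ and $\varepsilon>0$. For $t=1,\dots,N$ in turn, put
$$L_t=2^{N+b_1+\dots+b_{t-1}},\qquad Q_t=L_t^{k2^N},$$
and choose an integer $b_t\ge2$ with $2\ln(2Q_t)+2\le\varepsilon b_t$.

Let $\sigma^t\in\{\pm1\}^{b_t}$ be independent uniform sign vectors. The source has coordinates
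$$h(s,j_1,\dots,j_N)=(b_1\cdots b_N)^{-1/2}\,\sigma^s_{j_s},\qquad s\in[N],\ j_t\in[b_t].$$
Order them so that a level-$t$ segment is obtained by fixing $j_{t+1},\dots,j_N$. Thus $G_t=b_{t+1}\cdots b_N$. Call the coordinates with a given $s$ *layer $s$*. This layer is the image of the unit vector $\sigma^s/\sqrt{b_s}$ under a fixed linear isometry.

If layer $t$ is set to zero, each level-$t$ segment is determined by $\sigma^1,\dots,\sigma^{t-1}$ and the $N-t$ signs $\sigma^s_{j_s}$ with $s>t$. There are at most $L_t$ such segments, and using them as the flat codebook gives $D_t\le1$.

Now take a table hierarchy with $L_t^k$ indices at level $t$. Fix $t$ and condition on all $\sigma^s$ with $s\ne t$. The signs $(\sigma^s_{j_s})_{s>t}$ divide the level-$t$ positions into at most $2^{N-t}$ fixed classes. Segments in the same class are equal and receive the same index. Since $z_N$ is a function of the level-$t$ indices, it takes at most $Q_t$ values as $\sigma^t$ varies.

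Project layer $t$ of each of these values onto the range of the isometry, and pull it back to $\mathbb R^{b_t}$. The results lie on lines spanned by unit vectors $v_1,\dots,v_{Q_t}$. The squared error in layer $t$ is therefore at least
$$1-\frac1{b_t}\max_l\langle\sigma^t,v_l\rangle^2 .$$
Hoeffding's inequality gives $\Pr(\langle\sigma^t,v_l\rangle^2>y)\le2e^{-y/2}$. A union bound and integration then yield
$$\mathbb E\max_l\langle\sigma^t,v_l\rangle^2\le2\ln(2Q_t)+2\le\varepsilon b_t .$$
Each of the $N$ layers thus contributes at least $1-\varepsilon$ to $E_N$. Letting $\varepsilon\to0$ proves $\rho_N^{\rm tab}(k)\ge N$.

The middle inequality of the theorem holds because every hierarchy is a table hierarchy. Taking $\tau=1/2$ and $k=16N$ gives $\rho_N(16N)\le2N(1+1/N)^N<6N$. Letting $k\to\infty$ and then $\tau\to0$ gives the limit $N$. ∎
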